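# A SHORT PROOF OF THE PROTOTYPE GEOMETRY THEOREM: SPHERICAL OPTIMA FROM A POISSON AVERAGE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The prototype objective for multimodal contrastive learning applies Gaussian repulsion to the midpoints of image–text pairs. A recent theorem identifies its population optimum. Up to a sharp inverse temperature, the optimum is uniform and perfectly aligned. At a prescribed modality gap, under a second temperature condition, the optimal midpoints are uniform on a smaller sphere. We give a short, elementary proof of the whole theorem. We write the potential of a uniform sphere as a Poisson average of one explicit sequence. The sharp threshold follows because this sequence rises and then falls, and the fixed-gap statement follows from its second difference. The proof needs no theory of Bessel functions, no compactness argument for minimizers, and no reduction to radial measures. As a by-product, we determine exactly when a uniform sphere is optimal at a fixed gap.

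## 1 INTRODUCTION

A contrastive objective should bring matched samples together while spreading out the dataset. Anonymous (2026) shows that the two terms of the CLIP loss responsible for these tasks have incompatible minimizers, and proposes to repel the midpoints of matched pairs instead. The main result of that paper, its Theorem 5, describes the minimizers of this *prototype* objective.

The original proof is the only one we know of, and it passes through twelve lemmas and five propositions. It shows that a minimizer exists, proves that it is rotation invariant, decomposes it into spheres, and studies the resulting radial problem. The decisive step for the sharp threshold is imported from the theory of special functions: the ratio $I_{\nu+1}/I_\nu$ of modified Bessel functions is strictly concave.

We replace that input by the observation that $t/(d/2+k)$ decreases in $k$. These numbers are the successive ratios of a sequence whose Poisson average is the potential of a sphere. The inequality needed for the potential then holds term by term.

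**Contributions.**

- We prove the full theorem from two short lemmas, including the endpoint temperatures, uniqueness, sharpness, attainment and the maximal-correlation bound (Appendix A). Beyond calculus and elementary probability, we use only the fact that a finite signed measure on a closed ball is determined by its moments.
- We give a necessary and sufficient condition for the fixed-gap conclusion (Appendix B). This supplement is not used in the proof of the theorem.

## 2 RELATED WORK

**Uniformity and prototype objectives.** Wang & Isola (2020) used Gaussian energy on the sphere to measure the uniformity of representations. Dufumier et al. (2023) applied it to averages of views, which lie in the ball. The multimodal formulation, the theorem and both its constants are due to Anonymous (2026). We retain three ideas from that proof: expanding the energy around the candidate, testing sharpness with an atom at the origin, and using convexity in the squared radius at a fixed gap. In particular, our identity (6) is the coefficient computation of their Lemma 12, written as a second difference. Bounding covariances coordinate by coordinate also follows that paper, which credits Betser et al. (2026).

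**Spheres as optimal measures.** Certifying an energy minimizer through its potential is classical (Borodachov et al., 2019). Chafaï et al. (2024) do this for spheres under Riesz kernels. Dajani (2026) treats the kernel $e^{-\|x-y\|}$ on balls of dimension two and three. That work also compares directly with the boundary sphere, and its Proposition 3.4 locates a threshold by the convexity argument we use for $\alpha_c$. For the amplitude-constrained Gaussian channel, Dytso et al. (2018, Theorem 4) reduce optimality of a sphere to a test at the origin by counting sign changes. Their count relies on concavity of the Bessel ratio.

**Poisson mixtures and sign changes.** Our tools are classical, and we prove each in the form needed. Formula (5) is a rescaling of the Poisson mixture representation of the noncentral chi-square density (see Yu, 2011). Lemma 2(a) uses the one-sign-change case of Descartes' rule for power series (Pólya & Szegő, 1976, Part Five). Appendix B uses the two-sign-change argument of Karlin & Novikoff (1963). The Taylor expansion in Lemma 1 is standard in kernel theory (Steinwart, 2001). The simplification comes from counting signs in the Poisson coefficients, where the count is immediate.

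## 3 POPULATION ANALYSIS OF THE PROTOTYPE OBJECTIVE

### 3.1 Preliminaries

Let $d\ge2$, let $\tau>0$ be the temperature, and put $\alpha=1/\tau$. Denote the unit sphere and closed unit ball of $\mathbb R^d$ by $\mathbb S^{d-1}$ and $\overline{\mathbb B}^d$. Let $\sigma_R$ be the uniform law on the sphere of radius $R$, with $\sigma_0=\delta_0$.

A *triplet* $(\mu_I,\mu_T,\pi)$ consists of the joint law $\pi$ of two unit vectors $(\hat z_I,\hat z_T)$ and its two marginals. In the *uniform diagonal triplet*, $\hat z_I=\hat z_T\sim\sigma_1$. The *prototype* is $p=(\hat z_I+\hat z_T)/2$, its law is $\nu_\pi$, and the *paired gap* is $\Delta_{\rm gap}=\mathbb E\|\hat z_I-\hat z_T\|^2$. The parallelogram identity gives

$$\|p\|^2=1-\tfrac14\|\hat z_I-\hat z_T\|^2,\qquad\text{so}\qquad \mathbb E\|p\|^2=1-\tfrac14\Delta_{\rm gap}.\tag{1}$$

A triplet is *encoder-induced* if $\hat z_I$ and $\hat z_T$ are measurable functions of the raw image $X_I$ and the raw text $X_T$, respectively. The HGR maximal correlation $\rho_{\rm HGR}\in[0,1]$ is the supremum of the correlation of $f(X_I)$ and $g(X_T)$ over real functions with finite, nonzero variance (Rényi, 1959). It is zero if no such pair exists.

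### 3.2 The objective and its minimizers

For a finite signed measure $\eta$ on $\overline{\mathbb B}^d$, define the Gaussian energy, and from it the prototype loss:

$$I_\alpha[\eta]=\iint e^{-\alpha\|x-y\|^2}\,d\eta(x)\,d\eta(y),\qquad \mathcal L_{\rm prot}(\mu_I,\mu_T,\pi)=\log I_\alpha[\nu_\pi].$$

Let $\Phi(z)=\mathbb E\,e^{z\omega_1}$, where $\omega_1$ is the first coordinate of $\omega\sim\sigma_1$. Let $\alpha_c(d)$ be the unique positive root of $\Phi(2\alpha)=e^\alpha$; its existence and uniqueness are proved in §A.4. Finally, set

$$h=\frac d2,\qquad \beta_c(d)=\frac{d+2-\sqrt{2(d+2)}}2=h+1-\sqrt{h+1}.$$

**Theorem 1** (Prototype geometry; Anonymous, 2026, Theorem 5)**.**

1. ***Unconstrained case.*** *For $\alpha\le\alpha_c(d)$, the uniform diagonal triplet is the unique minimizer of $\mathcal L_{\rm prot}$. For $\alpha>\alpha_c(d)$, it is not a minimizer.*

2. ***Fixed gap.*** *Let $\Delta_{\rm gap}=4(1-R^2)$ with $R\in[0,1]$, and suppose $\alpha R^2\le\beta_c(d)$. Among triplets with this gap the minimum is attained, and the minimizers are exactly those with $\nu_\pi=\sigma_R$. If such a triplet is encoder-induced, then*
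$$R\le\sqrt{\frac{1+\rho_{\rm HGR}}2}.$$

The encoder hypothesis in the last claim is Assumption 1 of the original paper, which applies to all its statements about maximal correlation.

Anonymous (2026) expects that $\beta_c(d)$ is not sharp. Our method confirms this and gives the exact condition. We exclude $R=1$, where the gap constraint alone confines $p$ to the unit sphere.

**Proposition 1** (Exact condition at a fixed gap)**.** *Let $0<R<1$ and $t=\alpha R^2$. Then $\sigma_R$ is an optimal prototype law at gap $4(1-R^2)$ if and only if*

$$(1+t)\,\Phi(2t)-t\,\Phi'(2t)\le e^t,\tag{2}$$

*and in that case it is the only one. For every $d\geq 2$, condition (2) holds on a neighborhood of $t=\beta_c(d)$.*

## 4 CONCLUSION

Both parts of the prototype geometry theorem come from the sequence defined by $b_0=1$ and $b_{k+1}/b_k=\alpha R^2/(d/2+k)$. Its unimodality reduces the unconstrained problem to comparing the potential at the center and at the boundary, which gives $\alpha_c(d)$. Its convexity reduces the fixed-gap problem to Jensen's inequality, which gives $\beta_c(d)$. These results concern the population loss, and we do not identify the minimizers once the uniform sphere ceases to be optimal.

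## A THEORETICAL RESULTS FOR THE PROTOTYPE LOSS

### A.1 Overview and proof strategy

Minimizing $\mathcal L_{\rm prot}$ is the same as minimizing $I_\alpha[\nu_\pi]$. Given $R\in[0,1]$, put

$$t=\alpha R^2,\qquad V(s)=e^{-s}\,\Phi\big(2\sqrt{st}\big)\quad(s\ge0).$$

Note that $V>0$ and $V(0)=1$. The proof has three steps.

- **(S1)** *Compare energies.* A law $\nu\neq\sigma_R$ has larger energy than $\sigma_R$ whenever $\mathbb E_\nu V(\alpha\|p\|^2)\ge V(t)$.
- **(S2)** *Read the shape of $V$ from its Poisson coefficients.*
- **(S3)** *Conclude.* The inequality in (S1) holds pointwise in the unconstrained case, and by Jensen's inequality at a fixed gap.

### A.2 (S1) Comparison with a uniform sphere

**Lemma 1** (Energy comparison)**.** *For every probability measure $\nu$ on $\overline{\mathbb B}^d$,*

$$I_\alpha[\nu]-I_\alpha[\sigma_R]=2e^{-t}\Big(\mathbb E_{p\sim\nu}V(\alpha\|p\|^2)-V(t)\Big)+I_\alpha[\nu-\sigma_R],\tag{3}$$

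*and the last term is strictly positive unless $\nu=\sigma_R$.*

*Proof.* Since $\langle x,\omega\rangle$ has the law of $\|x\|\omega_1$,

$$\int e^{-\alpha\|x-y\|^2}d\sigma_R(y)=e^{-t-\alpha\|x\|^2}\,\Phi(2\alpha R\|x\|)=e^{-t}\,V(\alpha\|x\|^2).$$

Expanding the quadratic form $I_\alpha[\sigma_R+\eta]$ with $\eta=\nu-\sigma_R$ now gives (3).

The Taylor series of $e^{2\alpha\langle x,y\rangle}$ converges uniformly for $x,y$ in the ball. Hence, in multi-index notation,

$$I_\alpha[\eta]=\sum_{\gamma\in\mathbb N_0^d}\frac{(2\alpha)^{|\gamma|}}{\gamma!}\left(\int x^\gamma e^{-\alpha\|x\|^2}d\eta(x)\right)^2\ge0.$$

If the sum vanishes, all moments of $e^{-\alpha\|x\|^2}d\eta(x)$ vanish. By Weierstrass approximation this measure is zero, so $\eta=0$. □

### A.3 (S2) The potential as a Poisson average

**Lemma 2** (Shape of the potential)**.**

*(a) If $V(t)\le1$, then $V(s)\ge V(t)$ for all $s\in[0,t]$.*

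*(b) If $t\le\beta_c(d)$, then $V$ is convex on $[0,\infty)$.*

*Proof.* Define

$$b_0=1,\qquad b_{k+1}=\frac{t}{h+k}\,b_k.\tag{4}$$

A standard Gaussian vector in $\mathbb R^d$ factors as $g=\|g\|\omega$, with $\omega\sim\sigma_1$ independent of $\|g\|$. Therefore

$$\mathbb E\,\omega_1^{2k}=\frac{\mathbb E\,g_1^{2k}}{\mathbb E\|g\|^{2k}}=\frac{(2k)!/(2^kk!)}{2^k\,h(h+1)\cdots(h+k-1)}.$$

The odd moments vanish, so expanding the exponential in $\Phi$ gives

$$V(s)=e^{-s}\sum_{k\ge0}b_k\frac{s^k}{k!}.\tag{5}$$

*(a)* Let $c=V(t)\in(0,1]$. The case $s=0$ is the hypothesis, so let $s=\theta t$ with $t>0$ and $0<\theta\le1$. The ratios in (4) decrease to zero. Thus $(b_k)$ starts at $1\ge c$, possibly rises, and then decreases to zero. So there is an $m$ such that $b_k\ge c$ for $k\le m$ and $b_k<c$ for $k>m$. In both ranges, $(b_k-c)\theta^k\ge(b_k-c)\theta^m$. Consequently,

$$e^{s}\big(V(s)-c\big)=\sum_{k\ge0}(b_k-c)\,\theta^k\frac{t^k}{k!}\ \ge\ \theta^m\sum_{k\ge0}(b_k-c)\frac{t^k}{k!}=\theta^me^t\big(V(t)-c\big)=0.$$

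*(b)* Differentiating (5) replaces $b_k$ by $b_{k+1}-b_k$. So $V''$ is given by (5) with $b_k$ replaced by

$$b_{k+2}-2b_{k+1}+b_k=b_k\,\frac{(n-t)^2-n}{n(n-1)},\qquad n=h+k+1.\tag{6}$$

Since $n-\sqrt n$ increases for $n\ge1$, we have $t\le h+1-\sqrt{h+1}\le n-\sqrt n$. Thus (6) is nonnegative for every $k$. □

### A.4 (S3) Proof of Theorem 1

**The critical constant.** The function $G(\alpha)=e^{-\alpha}\Phi(2\alpha)=\mathbb E\,e^{\alpha(2\omega_1-1)}$ is strictly convex, with $G(0)=1$ and $G'(0)=-1$. It tends to infinity because $\mathbb P(\omega_1>3/4)>0$. Hence $G=1$ has exactly one positive root $\alpha_c(d)$, and for $\alpha>0$ we have $G(\alpha)\le1$ if and only if $\alpha\le\alpha_c(d)$.

**Unconstrained case.** Take $R=1$, so that $t=\alpha$ and $V(t)=G(\alpha)$. If $\alpha\le\alpha_c(d)$, Lemma 2(a) gives $V(\alpha\|p\|^2)\ge V(t)$ throughout the ball. By Lemma 1, $I_\alpha[\nu_\pi]\ge I_\alpha[\sigma_1]$, with equality exactly when $\nu_\pi=\sigma_1$. By (1), this happens exactly when $\hat z_I=\hat z_T\sim\sigma_1$.

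**Sharpness.** If $\alpha>\alpha_c(d)$, modify the uniform diagonal triplet by using a fixed antipodal pair with probability $\varepsilon$. The prototype law becomes $(1-\varepsilon)\sigma_1+\varepsilon\delta_0$. By (3), the energy changes by

$$2\varepsilon e^{-\alpha}\big(1-G(\alpha)\big)+\varepsilon^2I_\alpha[\delta_0-\sigma_1],$$

which is negative for small $\varepsilon>0$.

**Fixed gap.** By (1), the gap constraint says that $\mathbb E[\alpha\|p\|^2]=t$. Lemma 2(b) and Jensen's inequality give $\mathbb E\,V(\alpha\|p\|^2)\ge V(t)$. By Lemma 1, $I_\alpha[\nu_\pi]\ge I_\alpha[\sigma_R]$, with equality exactly when $\nu_\pi=\sigma_R$. To attain this law, let $\omega,\omega'$ be the first two columns of a uniformly random orthogonal matrix, and take the unit vectors

$$\hat z_I=R\omega+\sqrt{1-R^2}\,\omega',\qquad \hat z_T=R\omega-\sqrt{1-R^2}\,\omega'.\tag{7}$$

**The HGR bound.** For an encoder-induced triplet, let $A_j$ and $B_j$ be the coordinates of $\hat z_I$ and $\hat z_T$. By the definition of $\rho_{\rm HGR}$,

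$$2\operatorname{Cov}(A_j,B_j)\le2\rho_{\rm HGR}\sqrt{\operatorname{Var}A_j\operatorname{Var}B_j}\le\rho_{\rm HGR}\,(\operatorname{Var}A_j+\operatorname{Var}B_j).$$

The coordinate variances of a random unit vector sum to at most one. So whenever $\mathbb E\,p=0$, and in particular when $\nu_\pi=\sigma_R$,

$$4R^2=\sum_j\operatorname{Var}(A_j+B_j)\le(1+\rho_{\rm HGR})\sum_j(\operatorname{Var}A_j+\operatorname{Var}B_j)\le2(1+\rho_{\rm HGR}).$$

This completes the proof of Theorem 1. □

## B THE EXACT CONDITION AT A FIXED GAP

*Proof of Proposition 1.* Let $\ell(s)=V(t)+V'(t)(s-t)$ be the tangent to $V$ at $t$. Its slope is

$$V'(t)=e^{-t}\big(\Phi'(2t)-\Phi(2t)\big),$$

which is negative because $\omega_1<1$ almost surely. Condition (2) says exactly that $\ell(0)\le1$.

**Sufficiency.** It is enough to show $V\ge\ell$ on $[0,\infty)$. The gap constraint then gives $\mathbb E\,V(\alpha\|p\|^2)\ge\ell(t)=V(t)$, and Lemma 1 gives optimality and uniqueness.

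Put $q_k=b_k-\ell(k)$, so that $q_0\ge0$ and $q_k\to\infty$. Poisson averaging preserves affine functions, so

$$H(\theta):=e^{\theta t}\big(V(\theta t)-\ell(\theta t)\big)=\sum_{k\ge0}q_k\,\theta^k\frac{t^k}{k!}.$$

We must show $H(\theta)\geq0$ for $\theta>0$.

First we find the signs of the $q_k$. The increments $D_k=q_{k+1}-q_k=b_{k+1}-b_k-V'(t)$ are positive when $h+k\le t$. For the remaining $k$, identity (6) shows that $D_{k+1}-D_k$ has the sign of $n-\sqrt n-t$, which increases with $k$. On that range, $D_k$ therefore possibly falls and then rises. Hence the indices with $D_k<0$ are consecutive, and $(q_k)$ has at most one decreasing stretch. Since $q_0\ge0$ and $q_k\to\infty$, the set $\{k:q_k<0\}$ is empty or is a finite block $\{i,\dots,j\}$.

If it is empty, then $H\geq0$. Otherwise fix $\theta>0$, and let $L$ be the affine function that agrees with the convex function $u\mapsto\theta^u$ at $i-\frac12$ and $j+\frac12$. Then $q_k(\theta^k-L(k))\ge0$ for every $k$. Tangency gives $H(1)=H'(1)=0$, so $\sum_kq_kL(k)\,t^k/k!=0$. Therefore

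$$H(\theta)=\sum_{k\ge0}q_k\big(\theta^k-L(k)\big)\frac{t^k}{k!}\ge0.$$

**Necessity.** For $0\le\varepsilon\le1-R^2$, consider

$$\nu_\varepsilon=\varepsilon\delta_0+(1-\varepsilon)\,\sigma_{R/\sqrt{1-\varepsilon}}.$$

This law has second moment $R^2$. It is attained by mixing an antipodal pair with the construction (7) at radius $R/\sqrt{1-\varepsilon}$. With $t_\varepsilon=t/(1-\varepsilon)$, its energy is

$$I_\alpha[\nu_\varepsilon]=\varepsilon^2+2\varepsilon(1-\varepsilon)e^{-t_\varepsilon}+(1-\varepsilon)^2e^{-2t_\varepsilon}\Phi(2t_\varepsilon).$$

The derivative at $\varepsilon=0$ is $2e^{-2t}\big(e^t-(1+t)\Phi(2t)+t\Phi'(2t)\big)$. It is negative when (2) fails, and then $\sigma_R$ is not optimal.

**Comparison with $\beta_c(d)$.** At $t=\beta_c(d)$, expression (6) is zero for $k=0$ and positive for $k\ge1$. So $V$ is strictly convex and $\ell(0)<V(0)=1$. Thus (2) is strict at this value of $t$, and by continuity it holds on a neighborhood. □
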